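\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Phase Transition and Central Limit Theorems\\ in Stochastic Block Models without Local Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

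\begin{document}
\maketitle

\begin{abstract}
Han, Lee and Yang proved a phase transition for the largest eigenvalues of balanced stochastic block models and a central limit theorem for their linear spectral statistics, each in a dense and a sparse regime. We give short, self-contained proofs of these four theorems. They rest on the Schur complement formula for a single vertex, and use neither a local law nor a cumulant expansion. The proofs also remove the block structure condition on the spike and cover every average degree that grows like a positive power of the number of vertices.
\end{abstract}

\section{Introduction}

We revisit the two main results of Han, Lee and Yang \cite{HLY} on the spectrum of the stochastic block model (SBM): the eigenvalue phase transition and the central limit theorem (CLT).

\vskip10pt
\textbf{Stochastic Block Model:}
Split $N$ vertices into $K+1$ communities of equal size. Include each edge or loop independently, with probability $p_s$ inside a community and $p_d<p_s$ across communities. Let $\widetilde M$ be the adjacency matrix, $p_a$ the average edge probability, and $\sigma^2$ the sum of the variances in a row of $\widetilde M$. The rescaled SBM is the matrix with entries $M_{ij}=(\widetilde M_{ij}-p_a)/\sigma$.

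\vskip10pt
\textbf{Spiked Wigner Matrix:}
The matrix $\E M$ has rank $K$, and its nonzero eigenvalues equal $\gamma_N=N(p_s-p_d)/((K+1)\sigma)$. Thus $M$ is a finite-rank deformation of the noise $H=M-\E M$. By analogy with \cite{BBP}, eigenvalues should leave $[-2,2]$ exactly when $\gamma_N$ passes the Kesten--Stigum threshold $1$. Below the threshold, one can test for communities with the linear spectral statistics
\[
 L_M(f)=\sum_{i=1}^N f(\lambda_i(M)),\qquad \lambda_1(M)\ge\dots\ge\lambda_N(M).
\]

\textbf{Main Problem:}
In the dense regime, \cite{HLY} imports an isotropic local law and the CLT of \cite{LX}. In the sparse regime, it imports an entrywise local law and fluctuation averaging, and then performs iterated cumulant expansions. For average degree $N^{2\phi}$, this gives the transition when $\phi>1/8$ and the CLT when $\phi>1/6$. All of these statements concern the global scale, so it is natural to ask for proofs that stay on that scale.

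\vskip10pt
\textbf{Main Contribution:}
We prove Theorems 2.1, 2.3, 3.1 and 3.3 of \cite{HLY} by three computations with one row of $H$.
\begin{enumerate}[(1)]
\item The phase transition has one proof for all $\phi>0$ and all spikes (Theorems \ref{thm:bbp-dense} and \ref{thm:bbp-sparse}). The isotropic estimate, which is the main difficulty in \cite{HLY}, reduces to the single line \eqref{eq:key} and convex concentration.
\item For the sparse CLT (Theorem \ref{thm:clt-sparse}), we show that a row affects the log-determinant and a multiple of $\Tr H^2$ in the same way. The Efron--Stein inequality then reduces the theorem to the CLT for independent summands. This works for all $0<\phi<1/2$, as anticipated in \cite{HLY}.
\item For the dense CLT (Theorem \ref{thm:clt-dense}), we add the vertices one at a time while shifting the diagonal. The shift cancels the first-order drift of the log-determinant. The mean and the variance are then read off from one Taylor expansion.
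\end{enumerate}
No random matrix theorem is assumed. The four general probabilistic tools that we quote are stated in Appendix \ref{app:prelim}.

\vskip10pt
\textbf{Related Works:}
The reduction of outliers to a $K\times K$ problem is standard \cite{BGN}. Au \cite{Au} deduced the transition for band matrices from a norm bound and a global isotropic law, which he proved by a graph expansion. The closest work to ours is that of Geng, He, Liu and Zou \cite{GHLZ}, who streamline this scheme. They combine a norm bound, the semicircle law, an isotropic law for polynomials, polynomial approximation and Rouch\'e's theorem. Their hypotheses allow more general variance profiles than ours but exclude sparse Bernoulli entries. We keep the scheme, but treat the resolvent directly, need no separate semicircle law, and replace zero counting by a matrix inequality in the spirit of the Birman--Schwinger principle. Other approaches to the transition for sparse noise use free-probabilistic matrix concentration \cite{BCSvH} or a local law \cite{DFW}.

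For centered dense matrices, the CLT is proved in \cite{BY} by a Doob martingale with a separate computation of the mean, and for variance profiles in \cite{LX,Landon} by local laws. For sparse Erd\H{o}s--R\'enyi graphs it is proved in \cite{ST} through a differential equation for the characteristic function. Polynomial statistics of inhomogeneous graphs are treated by moments in \cite{ZZ}. That $\Tr H^2$ drives the sparse fluctuations is known from \cite{HuLY,He}.

Several of our devices are borrowed. Row removal for bilinear forms of resolvents appears in \cite{BMP,HLNV}, and convex concentration for spectral functionals in \cite{GZ}. The norm bound is the argument of F\"uredi and Koml\'os \cite{FK,Vu}. Lemma \ref{lem:green} is a variant of the Helffer--Sj\"ostrand formula, and the weights in the proof of Lemma \ref{lem:res}(a) come from the hyperbolic contraction argument for the Dyson equation \cite{AEK}. The diagonal shift is a discrete form of the method of characteristics (see \cite{vSW}). We are not aware of an earlier use of it along principal minors to prove the CLT.

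\vskip10pt
\textbf{Definition of the Model:}
The following class contains the centered generalized SBMs (cgSBMs) of \cite{HLY} and their deformations. No block structure is required.

\begin{definition}[Deformed cgSBM]\label{def:model}
Fix $\phi,c>0$, $C\ge1$ and an integer $K\ge0$, and let $N^\phi/C\le q\le C\sqrt N$. Let $H$ be a real symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Put $s_{ij}=\E H_{ij}^2$ and $S=(s_{ij})$, and assume
\begin{equation}\label{eq:moments}
 \sum_j s_{ij}=1,\qquad \E|H_{ij}|^k\le\frac{(Ck)^{ck}}{Nq^{k-2}}\quad(k\ge2).
\end{equation}
Let $M=H+VDV^T$, where $V\in\R^{N\times K}$ and $D=\diag(d_1,\dots,d_K)$ are deterministic, $V^TV=I$, and $d_1\ge\dots\ge d_K>0$ may depend on $N$. Set $d_i=0$ for $i>K$.
\end{definition}

The rescaled SBM corresponds to $q^2=Np_a$ and $d_1=\dots=d_K=\gamma_N$. From now on $C$ may change from line to line. We write $\kappa_{ij}=\E H_{ij}^4-3s_{ij}^2$, so that $s_{ij}\le C/N$ and $|\kappa_{ij}|\le C/(Nq^2)$. The semicircle law and the Chebyshev coefficients of a function $f$ are
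\[
 \rho(\mathrm{d}t)=\frac{\sqrt{(4-t^2)_+}}{2\pi}\dd t,\qquad
 \tau_\ell=\tau_\ell(f)=\frac1\pi\int_0^\pi f(2\cos\alpha)\cos(\ell\alpha)\dd\alpha .
\]

\textbf{Organization of the Paper:}
Sections \ref{sec:dense} and \ref{sec:sparse} contain the statements. The phase transition is proved in Section \ref{sec:bbp} and the CLTs in Section \ref{sec:clt}. Section \ref{sec:end} concludes. The appendices list the quoted tools and prove two lemmas.

\section{Main Results - Dense Regime}\label{sec:dense}

Throughout this section, $M$ is as in Definition \ref{def:model} with $q=\Theta(\sqrt N)$.

\subsection{Eigenvalue phase transition}

Let $\theta(d)=d+d^{-1}$ for $d>1$ and $\theta(d)=2$ for $0\le d\le1$.

\begin{theorem}[Eigenvalue phase transition]\label{thm:bbp-dense}
For every fixed $i\ge1$, $\lambda_i(M)-\theta(d_i)\to0$ almost surely.
\end{theorem}

The proof is in Section \ref{sec:bbp}. The $d_i$ need not be distinct, convergent or bounded.

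\subsection{CLT with perturbation}

\begin{theorem}[CLT in the dense regime]\label{thm:clt-dense}
Assume that $d_1\le1$, that $\sum_{i,j}\kappa_{ij}\to k_4$, and that $\Tr S^\ell\to\beta_\ell$ for each $\ell\ge1$. If $f$ is real and smooth on an open interval containing $[-2,2]$, then
\[
 L_M(f)-N\int f\dd\rho-\sum_{i=1}^K\sum_{\ell\ge1}d_i^\ell\tau_\ell\ \Rightarrow\ \caN(m_0(f),V_0(f)),
\]
where
\[
 m_0(f)=k_4\tau_4+\sum_{\ell\ge2}\beta_\ell\tau_{2\ell},\qquad
 V_0(f)=\beta_1\tau_1^2+2k_4\tau_2^2+2\sum_{\ell\ge2}\ell\beta_\ell\tau_\ell^2 .
\]
\end{theorem}

The proof is in Section \ref{sec:proof-dense}. The sequences defining $k_4$ and $\beta_\ell$ are bounded, so the limits always exist along subsequences. For the SBM with $p_a\to p\in(0,1)$ and $\gamma_N\le1$, we have $Ns_{ij}\to1$ uniformly, and hence
\[
 \beta_\ell=1,\qquad k_4=\frac{1-6p+6p^2}{p(1-p)}=\frac{1-7p+12p^2-6p^3}{p(1-p)^2}.
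\]
Since $\sum_{\ell\ge2}\tau_{2\ell}=\frac14(f(2)+f(-2))-\frac12\tau_0-\tau_2$, we recover the mean and the variance in \cite[Theorem 2.3]{HLY}. The CLT behind the detection test of \cite{HLY} is the case of one particular $f$.

\section{Main Results - Sparse Regime}\label{sec:sparse}

Throughout this section, $M$ is as in Definition \ref{def:model} with $q=o(\sqrt N)$ and any $\phi>0$.

\subsection{Eigenvalue phase transition}

\begin{theorem}[Eigenvalue phase transition]\label{thm:bbp-sparse}
For every fixed $i\ge1$, $\lambda_i(M)-\theta(d_i)\to0$ almost surely.
\end{theorem}

This is proved together with Theorem \ref{thm:bbp-dense}. It applies to the SBM for every behavior of $\gamma_N$, including the case $\gamma_N\to\infty$ of \cite[Corollary 3.2]{HLY}.

\subsection{CLT with perturbation}

Eigenvalues may now lie far from $[-2,2]$, so the values of $f$ there require a convention. We take $f:\R\to\R$ to be Borel and bounded. If $d_1=O(1)$, polynomial growth is also allowed.

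\begin{theorem}[CLT in the sparse regime]\label{thm:clt-sparse}
If $f$ is smooth on an open interval containing $[-2,2]$, then
\begin{equation}\label{eq:var}
 \Var\bigl(L_M(f)-\tau_2\Tr H^2\bigr)\le C\bigl(1+N/q^4\bigr).
\end{equation}
If moreover $q^2N^{-1}\sum_{i,j}\E H_{ij}^4\to\xi$, then
\[
 \frac{q}{\sqrt{2N}}\bigl(L_M(f)-\E L_M(f)\bigr)\Rightarrow\caN(0,\xi\tau_2^2).
\]
\end{theorem}

The proof is in Section \ref{sec:proof-sparse}. The SBM has $\xi=1$, which gives \cite[Theorem 3.3]{HLY}.

\begin{remark}
The CLTs in \cite{HLY} are stated for every cgSBM, but with the constants of the Bernoulli model. For the whole class the parameters $\beta_\ell$, $k_4$ and $\xi$ are necessary. For example, $\caN(0,1/N)$ entries satisfy \eqref{eq:moments} for every admissible $q$, and have $\xi=0$ in the sparse regime.
\end{remark}

\section{Phase transition of the largest eigenvalues}\label{sec:bbp}

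This section treats both regimes at once. We use the following classical bound, proved in Appendix \ref{app:norm}.

\begin{lemma}\label{lem:norm}
For all $\epsilon,L>0$ and all large $N$, $\P(\|H\|>2+\epsilon)\le N^{-L}$.
\end{lemma}

\subsection{Removing one vertex}\label{sec:schur}

Let $w=w(z)=\int(z-t)^{-1}\rho(\mathrm{d}t)$, so that $w+1/w=z$ and $|w|<1$ off $[-2,2]$. Let $G=(z-H)^{-1}$. A nonreal $z$ always ranges over a fixed bounded set, and $\eta=|\im z|$. We write $a\lesssim b$ if $a\le C\eta^{-C}b$, and $O_p(b)$ for a random variable whose $L^p$ norm is $\lesssim b$. Taking imaginary parts in $w+1/w=z$ gives $1-|w|^2\ge\eta|w|$. Hence $|w|^{-1}\lesssim1$ and $(1-|w|)^{-1}\lesssim1$.

Delete row and column $i$ of $z-H$, invert, and pad with zeros to obtain $G^{(i)}$. This matrix is independent of row $i$, and $\|G\|,\|G^{(i)}\|\le1/\eta$. Let $h_i$ be column $i$ of $H$ with its $i$-th entry set to zero, and let $x_i=e_i+G^{(i)}h_i$. The Schur complement formula reads
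\begin{equation}\label{eq:schur}
 G=G^{(i)}+G_{ii}\,x_ix_i^T,\qquad 1/G_{ii}=z-H_{ii}-h_i^TG^{(i)}h_i .
\end{equation}

Put $\Lambda_i=\diag(s_{ij})_j$, and let $\E_i$ average over row $i$. Let $B,B'$ be complex symmetric matrices that are independent of row $i$ of $H$ and vanish in row and column $i$. Expanding the product gives
\begin{equation}\label{eq:cov}
 \E_i\,(h_i^TBh_i-\Tr\Lambda_iB)(h_i^TB'h_i-\Tr\Lambda_iB')=2\Tr\Lambda_iB\Lambda_iB'+\sum_j\kappa_{ij}B_{jj}B'_{jj}.
\end{equation}
In particular,
\begin{equation}\label{eq:quad}
 \E_i|h_i^TBh_i-\Tr\Lambda_iB|^2\le\frac{C\|B\|^2}{N}+\frac{C}{Nq^2}\sum_j|B_{jj}|^2\le\frac{C\|B\|^2}{q^2},
\end{equation}
and this bound extends to nonsymmetric $B$ by symmetrization. Define
\[
 X_i=\frac1w-\frac1{G_{ii}},\qquad Q_i=H_{ii}+h_i^TG^{(i)}h_i-\Tr\Lambda_iG^{(i)},\qquad Y_i=\sum_js_{ij}(G_{jj}-w).
\]
The matrix $G-G^{(i)}$ has rank one and norm at most $2/\eta$, so $\Tr\Lambda_i(G-G^{(i)})=O_\infty(1/N)$. By \eqref{eq:schur} and \eqref{eq:quad},
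\begin{equation}\label{eq:self}
 G_{ii}-w=wG_{ii}X_i,\qquad X_i=Y_i+Q_i+O_\infty(1/N),\qquad Q_i=O_2(1/q).
\end{equation}

\subsection{The isotropic law}

For a unit vector $u\in\R^N$, define the probability measure $\mu_u$ by $\int g\dd\mu_u=u^Tg(H)u$.

\begin{proposition}\label{prop:iso}
For any deterministic sequence of unit vectors $u$, almost surely $\mu_u\to\rho$ weakly.
\end{proposition}

\begin{proof}
\emph{The mean.} Let $\eta\ge2$. Then $|wG_{ii}|\le1/4$, and \eqref{eq:self} shows that $a=\max_i\|G_{ii}-w\|_{L^2}$ satisfies $a\le a/4+C/q$. Thus $a\le C/q$. By \eqref{eq:schur}, $(Gu)_i=G_{ii}(u_i+\zeta_i)$, where $\zeta_i=h_i^TG^{(i)}u$ has mean zero and $\E|\zeta_i|^2\le C/N$. Therefore
\begin{equation}\label{eq:key}
 |\E(Gu)_i-wu_i|=\bigl|\E\,(G_{ii}-w)(u_i+\zeta_i)\bigr|\le\frac Cq\bigl(|u_i|+N^{-1/2}\bigr).
\end{equation}
Multiplying by $|u_i|$ and summing gives $|\E u^TGu-w|\le C/q$. The Stieltjes transforms converge on an open set, so $\E\mu_u\to\rho$ weakly.

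\emph{Concentration.} Fix $x\ge4$. For real symmetric $A$, let
\[
 F(A)=\max_{\|y\|\le1}\bigl(2u^Ty-y^T(x-A)y\bigr).
\]
This is a convex, $\sqrt2$-Lipschitz function of the upper triangular entries. If $\|A\|\le3$, the maximizer is $y=(x-A)^{-1}u$ and $F(A)=u^T(x-A)^{-1}u$.

Let $\widehat H_{ij}=H_{ij}\mathbf 1(|H_{ij}|\le q^{-1/2})$. By \eqref{eq:moments}, $\P(\widehat H\ne H)\le C_kNq^{2-k/2}$ for every $k\ge2$. With Lemma \ref{lem:norm}, this shows that
\[
 Z=\int\frac{\mu_u(\mathrm{d}t)}{x-\min(t,3)}\in[0,1]
\]
equals $F(\widehat H)$ outside events of summable probability. Talagrand's inequality gives medians $a_N$ with $\P(|F(\widehat H)-a_N|\ge\epsilon)\le4e^{-\epsilon^2q/32}$. Hence $Z-a_N\to0$ almost surely. Since $Z$ is bounded and $\E Z\to w(x)$, it follows that $Z\to w(x)$.

Almost surely this holds for all rational $x\ge4$, and $\mu_u$ is eventually supported in $[-3,3]$. Every limit point of $\mu_u$ then has Stieltjes transform $w$, and so equals $\rho$.
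\end{proof}

Let $U$ be a deterministic matrix with a fixed number of orthonormal columns. By polarization and Lemma \ref{lem:norm}, almost surely
\begin{equation}\label{eq:iso}
 U^Tg(H)U\to\Bigl(\int g\dd\rho\Bigr)I,
\end{equation}
uniformly over any bounded equicontinuous family of functions $g$ on a neighborhood of $[-2,2]$.

\subsection{Proof of Theorems \ref{thm:bbp-dense} and \ref{thm:bbp-sparse}}

Fix $i$ and $\epsilon\in(0,1)$. The statements below hold almost surely for all large $N$. Apply \eqref{eq:iso} with $U=(e_1,\dots,e_i)$ and $g(t)=(t-2+\epsilon)_+$. It shows that $g(H)$ has rank at least $i$, so
\begin{equation}\label{eq:lower}
 \lambda_i(M)\ge\lambda_i(H)>2-\epsilon .
\end{equation}
Next apply \eqref{eq:iso} with $U=V$ to the functions $g(t)=x^2/(x-t)-x=t/(1-t/x)$, $x\ge2+\epsilon$. This gives $\sup_{x\ge2+\epsilon}x^2\|V^TG(x)V-w(x)I\|\to0$. Since $-w'(x)\ge x^{-2}$ by Jensen's inequality,
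\begin{equation}\label{eq:sandwich}
 w(x+\epsilon)I\preceq V^TG(x)V\preceq w(x-\epsilon)I\qquad\text{for all }x\ge2+\epsilon .
\end{equation}
For such $x$, the matrix $x-M$ is congruent to $I-WW^T$, where $W=G(x)^{1/2}VD^{1/2}$. By Sylvester's law of inertia, $\lambda_i(M)>x$ if and only if $\lambda_i(WW^T)>1$. The nonzero eigenvalues of $WW^T$ are those of $D^{1/2}V^TG(x)VD^{1/2}$, so \eqref{eq:sandwich} gives
\[
 d_i\,w(x+\epsilon)\le\lambda_i(WW^T)\le d_i\,w(x-\epsilon).
\]
Write $\theta=\theta(d_i)$ and note that $d_iw(\theta)=\min(d_i,1)$. The choice $x=\theta+\epsilon$ yields $\lambda_i(M)\le\theta+\epsilon$. If $\theta\ge2+3\epsilon$, the choice $x=\theta-2\epsilon$ yields $\lambda_i(M)>\theta-2\epsilon$. Otherwise \eqref{eq:lower} yields $\lambda_i(M)>\theta-4\epsilon$. \qed

\section{Central Limit Theorems for Linear Spectral Statistics}\label{sec:clt}

\subsection{Reduction to the log-determinant}

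\begin{lemma}\label{lem:green}
Let $f\in C_c^\infty(\R)$ be real and let $r\ge1$ be an integer. There is a real continuous $\psi$ on $\C$, supported in $\operatorname{supp}f+\ii[-1,1]$, such that $\psi(\bar z)=\psi(z)$, $|\psi(z)|\le C\eta^{2r}$, and
\begin{equation}\label{eq:green}
 f(t)=\int\psi(z)\log|z-t|\dd^2z\quad(t\in\R),\qquad \int\psi(z)\,w^\ell\dd^2z=-\ell\tau_\ell\quad(\ell\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, even, supported in $[-1,1]$, and equal to $1$ near $0$. Put
\[
 \tilde f(x+\ii y)=\chi(y)\sum_{k=0}^r\frac{(-y^2)^k}{(2k)!}f^{(2k)}(x),\qquad \psi=\frac{\Delta\tilde f}{2\pi}.
\]
The Laplacian of the sum telescopes to $(-y^2)^rf^{(2r+2)}(x)/(2r)!$, which gives the bound. The first identity is Green's formula. For the second, $z-2\cos\alpha=w^{-1}(1-we^{\ii\alpha})(1-we^{-\ii\alpha})$ gives
\begin{equation}\label{eq:cheb}
 \log|z-2\cos\alpha|=-\log|w|-2\sum_{\ell\ge1}\frac{\re w^\ell}{\ell}\cos\ell\alpha .
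\end{equation}
Insert this in the first identity and compare Fourier coefficients. The integral of $\psi\im w^\ell$ vanishes by symmetry.
\end{proof}

We choose $r$ larger than the finitely many exponents hidden in $\lesssim$ below. All our bounds can then be integrated against $\psi$, and dominated convergence applies. By \eqref{eq:cheb}, $\int\log|z-t|\,\rho(\mathrm{d}t)=-\log|w|+\frac12\re w^2$. Hence, for real symmetric $A$,
\begin{equation}\label{eq:L}
 L_A(f)-N\int f\dd\rho=\int\psi\,\caL_A\dd^2z,\qquad \caL_A=\log|\det(z-A)|+N\log|w|-\frac N2\re w^2 .
\end{equation}

For $n\le N$, let $S_n=(s_{ij})_{i,j\le n}$ and define the shifted minor
\[
 A_n=\diag(z_1,\dots,z_n)-(H_{ij})_{i,j\le n},\qquad z_i=z_i(n)=\frac1w+w\sum_{j\le n}s_{ij}.
\]
Note that $A_N=z-H$. Since $\im w$ and $\im z$ have opposite signs, $\im z_i$ has the sign of $\im z$ and modulus at least $\eta$. So $A_n$ and its principal submatrices have inverses of norm at most $1/\eta$. The definitions and formulas \eqref{eq:schur}--\eqref{eq:self} therefore hold for $G=A_n^{-1}$, with indices at most $n$ and with $z_i$ in place of $z$ in \eqref{eq:schur}.

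In what follows, a prime denotes evaluation at a second point $z'$, in which case $\eta$ means $\min(|\im z|,|\im z'|)$.

\begin{lemma}\label{lem:res}
Let $G=A_n^{-1}$, and let $\Lambda=\diag(a)$ with $a\in\R^n$ deterministic. Uniformly in $i\le n\le N$,
\begin{enumerate}[(a)]
\item $G_{ii}=w+O_2(1/q)$;
\item $(G\Lambda G')_{ii}=\sum_{\ell\ge0}(ww')^{\ell+1}(S_n^\ell a)_i+O_2(\|\Lambda\|/q)$;
\item $Y_i=O_2(1/q^2)$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:res} is proved in Appendix \ref{app:res}. The sparse CLT needs only (a), with $n=N$.

\subsection{Proof of Theorem \ref{thm:clt-sparse}}\label{sec:proof-sparse}

Write $f=f_0+f_1$, where $f_0\in C_c^\infty(\R)$ and $f_1=0$ on $[-2-\epsilon,2+\epsilon]$. Interlacing gives $|L_M(f_0)-L_H(f_0)|\le K\|f_0'\|_{L^1}$. If $\|H\|\le2+\epsilon$, at most $K$ eigenvalues contribute to $L_M(f_1)$, which is then $O(1)$. Also $\E L_M(f_1)^4\le N^C$, so Lemma \ref{lem:norm} and the Cauchy--Schwarz inequality give $\E L_M(f_1)^2=O(1)$. In proving \eqref{eq:var}, we may thus assume $M=H$ and $f\in C_c^\infty(\R)$. By \eqref{eq:green},
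\[
 L_H(f)-\tau_2\Tr H^2=\int\psi F\dd^2z,\qquad F=\log|\det(z-H)|+\tfrac12\re(w^2)\Tr H^2 .
\]

We examine how $F$ depends on row $i$. Put $P_i=\|h_i\|^2-\E\|h_i\|^2$ and $b_i=z-\Tr\Lambda_iG^{(i)}$. The ratio of $\det(z-H)$ to its $i$-th principal minor is $1/G_{ii}=b_i-Q_i$. Hence
\begin{equation}\label{eq:Frow}
 F=F_i+\log|b_i-Q_i|-\log|b_i|+\re(w^2)\bigl(P_i+\tfrac12H_{ii}^2\bigr),
\end{equation}
where $F_i$ does not depend on row $i$. Both $b_i$ and $b_i-Q_i$ lie on the same side of the real axis, at distance at least $\eta$ from it. Taylor's formula on the segment between them gives
\begin{equation}\label{eq:taylor1}
 \bigl|\log|b_i-Q_i|-\log|b_i|+\re(Q_i/b_i)\bigr|\lesssim\min(|Q_i|,|Q_i|^2)\le2|Q_i-wP_i|+4P_i^2 .
\end{equation}

Let $\delta=N^{-1/2}+q^{-2}$ and apply \eqref{eq:quad} to $B=G^{(i)}-w(I-e_ie_i^T)$. Lemma \ref{lem:res}(a) and the rank-one bound on $G-G^{(i)}$ give $\E\sum_j|B_{jj}|^2\lesssim1+N/q^2$. Therefore $Q_i=wP_i+O_2(\delta)$. Since $P_i$ is a sum of independent centered terms, \eqref{eq:moments} gives $\E P_i^4\le Cq^{-4}$. So the right side of \eqref{eq:taylor1} is $O_2(\delta)$. Moreover, $1/b_i=w+O_2(1/q)$ by Lemma \ref{lem:res}(a), and $b_i$ is independent of $P_i$. It follows that $Q_i/b_i=w^2P_i+O_2(\delta)$.

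The terms in $P_i$ now cancel in \eqref{eq:Frow}, leaving $F=F_i+O_2(\delta)$. The Efron--Stein inequality gives $\Var F\lesssim N\delta^2$, and Minkowski's integral inequality gives \eqref{eq:var}.

The bound in \eqref{eq:var} is $o(N/q^2)$, so it remains to consider $\Tr H^2=2\sum_{i<j}H_{ij}^2+\sum_iH_{ii}^2$. This sum of independent variables has variance $(2\xi+o(1))N/q^2$. Since $(q^2/N)^2\sum_{i,j}\E H_{ij}^8\le C/(Nq^2)$, Lyapunov's CLT completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:clt-dense}}\label{sec:proof-dense}

By Theorem \ref{thm:bbp-dense} and Lemma \ref{lem:norm}, $\|M\|\to2$ almost surely. We may therefore assume $f\in C_c^\infty(\R)$ and use \eqref{eq:L}.

\medskip
\emph{Step 1: Adding a vertex.}
Here $X_n$, $Q_n$, $\Lambda_n$ and $R_n=G^{(n)}$ refer to the last row of $A_n$. Thus $Q_n$ is a martingale difference for the filtration generated by the minors $(H_{ij})_{i,j\le n}$. Whittle's inequality, \eqref{eq:self} and Lemma \ref{lem:res}(c) give
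\begin{equation}\label{eq:XQ}
 Q_n=O_4(N^{-1/2}),\qquad X_n-Q_n=O_2(N^{-1}),\qquad X_n-Q_n=O_\infty(1).
\end{equation}
Restrict $\Lambda_n$ and $R_n$ to the first $n-1$ coordinates. Deleting the last row and column of $A_n$ leaves $R_n^{-1}=A_{n-1}+w\Lambda_n$. Hence, with $\det A_0=1$,
\begin{equation}\label{eq:ratio}
 w\,\frac{\det A_n}{\det A_{n-1}}=\frac{1-wX_n}{\det(I-w\Lambda_nR_n)},\qquad
 X_n=Q_n+\Tr\Lambda_nR_n-w\sum_{j\le n}s_{nj}.
\end{equation}

Whenever $|1-\zeta|^{-1}\lesssim1$, we have $\bigl|\log|1-\zeta|+\re(\zeta+\zeta^2/2)\bigr|\lesssim|\zeta|^3$. This applies to $\zeta=wX_n$, because $(1-wX_n)^{-1}=G_{nn}/w$. It applies to each eigenvalue of $w\Lambda_nR_n$, because $(I-w\Lambda_nR_n)^{-1}=I+w\Lambda_nA_{n-1}^{-1}$. These eigenvalues are $O_\infty(1/N)$.

When we take logarithms in \eqref{eq:ratio}, the two terms $w\Tr\Lambda_nR_n$ cancel; this is the purpose of the shift. By \eqref{eq:XQ},
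\[
 \log\Bigl|w\frac{\det A_n}{\det A_{n-1}}\Bigr|=\re\Bigl[-wQ_n+w^2\sum_{j\le n}s_{nj}-\frac{w^2}2Q_n^2+\frac{w^2}2\Tr(\Lambda_nR_n)^2\Bigr]+O_1(N^{-3/2}).
\]
Define
\[
 \Gamma_N(z,z')=\sum_n\E_n[Q_nQ_n'],\qquad T_N(z,z')=\sum_n\Tr\Lambda_nR_n\Lambda_nR_n' .
\]
Orthogonality of martingale differences and \eqref{eq:XQ} give $\sum_nQ_n^2=\Gamma_N(z,z)+O_2(N^{-1/2})$. Also $\sum_n\sum_{j\le n}s_{nj}=(N+\Tr S)/2$. Summing over $n$, we obtain
\begin{equation}\label{eq:expansion}
 \caL_H=\re\Bigl[-\sum_nwQ_n+\frac{w^2}2\bigl(\Tr S-\Gamma_N(z,z)+T_N(z,z)\bigr)\Bigr]+O_1(N^{-1/2}).
\end{equation}

\emph{Step 2: The limits of $T_N$ and $\Gamma_N$.}
Apply Lemma \ref{lem:res}(b) with $a=(s_{nj})_{j\le n}$. Since $G-G^{(n)}$ has rank one,
\[
 \Tr\Lambda_nR_n\Lambda_nR_n'=\sum_{\ell\ge2}(ww')^{\ell-1}(S_n^\ell)_{nn}+O_2(N^{-3/2}).
\]
Now $\sum_n(S_n^\ell)_{nn}$ is the part of $\Tr S^\ell=\sum s_{i_1i_2}\cdots s_{i_\ell i_1}$ in which $i_1$ is a largest index. For fixed $\ell$, the terms with a repeated index contribute $O(1/N)$. By cyclic symmetry, $\sum_n(S_n^\ell)_{nn}\to\beta_\ell/\ell$. These sums are bounded uniformly in $\ell$, because every entry of $S^\ell$ is at most $C/N$. Thus, in $L^1$,
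\[
 T_N\to T=\sum_{\ell\ge2}\frac{\beta_\ell}{\ell}(ww')^{\ell-1}.
\]
By \eqref{eq:cov}, Lemma \ref{lem:res}(a) and the rank-one bound, we also have in $L^1$
\[
 \Gamma_N=\Tr S+2T_N+\sum_n\sum_{j<n}\kappa_{nj}(R_n)_{jj}(R_n')_{jj}\to\beta_1+2T+\frac{k_4}2ww' .
\]
Both $T_N$ and $\Gamma_N$ are $O_\infty(1)$.

\medskip
\emph{Step 3: Integration.}
Integrate \eqref{eq:expansion} against $\psi$ and use \eqref{eq:green}. The second term converges in $L^1$ to
\[
 -\int\psi\Bigl(\sum_{\ell\ge2}\beta_\ell\frac{w^{2\ell}}{2\ell}+k_4\frac{w^4}4\Bigr)\dd^2z=m_0(f).
\]
The first term is the sum of the real martingale differences $-\int\psi\,wQ_n\dd^2z$. Their fourth moments add up to $O(1/N)$. Their conditional variances add up to $\iint\psi(z)\psi(z')\,ww'\,\Gamma_N\dd^2z\dd^2z'$, which converges in $L^1$ to
\[
 \iint\psi(z)\psi(z')\Bigl(\beta_1ww'+2\sum_{\ell\ge2}\frac{\beta_\ell}\ell(ww')^\ell+\frac{k_4}2(ww')^2\Bigr)\dd^2z\dd^2z'=V_0(f).
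\]
The martingale CLT proves the theorem for $H$.

\medskip
\emph{Step 4: The spike.}
We have $\caL_M-\caL_H=\log|\det(I-DV^T(z-H)^{-1}V)|$. This is $O_\infty(1)$, since the $K\times K$ matrix and its inverse $I+DV^T(z-M)^{-1}V$ both have norm at most $1+1/\eta$. By \eqref{eq:iso} and $|1-d_iw|\ge1-|w|$, it differs from
\[
 \sum_{i=1}^K\log|1-d_iw|=-\re\sum_{i=1}^K\sum_{\ell\ge1}\frac{d_i^\ell w^\ell}{\ell}
\]
by a quantity that tends to zero almost surely. Dominated convergence and \eqref{eq:green} give $L_M(f)-L_H(f)-\sum_{i,\ell}d_i^\ell\tau_\ell\to0$ in $L^1$. \qed

\section{Conclusion and Future Works}\label{sec:end}

The phase transition and the CLT of \cite{HLY} follow, in both regimes, from a classical norm bound and estimates on one row of the noise. We have not reproved two auxiliary results of that paper, the quantitative local law and the expansion of $\E L_M(f)$ in the sparse regime, since the four theorems do not require them. It would be interesting to know whether a longer expansion of \eqref{eq:ratio} identifies the sparse fluctuations when $\tau_2(f)=0$, where \eqref{eq:var} gives only an upper bound.

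\appendix

\section{Preliminaries}\label{app:prelim}

We quote the following four results.

\begin{enumerate}[(1)]
\item \emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. Let $F$ be a square integrable function of independent blocks $\xi_1,\dots,\xi_n$, and let $F_k$ be any function of the blocks other than $\xi_k$. Then $\Var F\le\sum_k\E|F-F_k|^2$. We take $\xi_k=(H_{kj})_{j\le k}$, so any $F_k$ that does not depend on row $k$ is allowed.

\item \emph{Talagrand's inequality} \cite[Theorem 6.6]{Tal}. Let $\xi$ have independent coordinates in $[-b,b]$, let $F$ be convex and $L$-Lipschitz, and let $a$ be a median of $F(\xi)$. Then $\P(|F(\xi)-a|\ge t)\le4\exp(-t^2/(16L^2b^2))$.

\item \emph{Whittle's inequality} \cite{Wh}. If $\xi$ has independent centered coordinates, then for every deterministic matrix $B$,
\[
 \E|\xi^TB\xi-\E\xi^TB\xi|^4\le C\Bigl(\max_j\E\xi_j^8\Bigr)\Bigl(\sum_{j,k}|B_{jk}|^2\Bigr)^2 .
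\]

\item \emph{Martingale CLT} \cite[Corollary 3.1 and the remarks following it]{HH}. Let $(\xi_{N,n})$ be a real martingale difference array with $\sum_n\E\xi_{N,n}^4\to0$. If the sum of the conditional variances converges in probability to a constant $v$, then $\sum_n\xi_{N,n}\Rightarrow\caN(0,v)$.
\end{enumerate}

\section{Proof of Lemma \ref{lem:norm}}\label{app:norm}

Let $k=\lceil\log^2N\rceil$. By \eqref{eq:moments}, there is $b=(\log N)^{O(1)}/q$ such that
\[
 \sum_j\E|H_{ij}|^r\le b^{r-2},\qquad \E|H_{ij}|^r\le b^r\qquad(2\le r\le2k).
\]
Expand $\E\Tr H^{2k}$ over closed walks. Only walks that traverse each of their edges at least twice contribute. The \emph{shape} of a walk is obtained by numbering its vertices in order of first visit. The edges that lead to new vertices form a tree, say with $k-t$ edges. Use the second bound on the other edges, and sum over the vertices leaf by leaf with the first bound. The walks of one shape then contribute at most $Nb^{2t}$.

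We count the shapes with a given $t$. The first traversal of a tree edge \emph{opens} it, and the second \emph{closes} it. The other $2t$ steps are \emph{neutral}. A closing step is \emph{forced} if only one open edge meets the vertex that it leaves. Let $\Phi$ be the number of components of the forest of open edges that contain an edge but not the current vertex. Opening steps and forced closing steps preserve $\Phi$. An unforced closing step raises it by one, and a neutral step lowers it by at most one. Since $\Phi=0$ at the start and at the end, at most $2t$ closing steps are unforced.

A shape is determined by the times of its opening steps, together with the times and destinations of its neutral and unforced steps, which number at most $4t$. Hence there are at most $4^k(5k^2)^{4t}$ shapes. For large $N$,
\[
 \E\Tr H^{2k}\le N4^k\sum_{t\ge0}(5^4k^8b^2)^t\le2N4^k .
\]
Markov's inequality gives $\P(\|H\|>2+\epsilon)\le2N(1+\epsilon/2)^{-2k}$. \qed

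\section{Proof of Lemma \ref{lem:res}}\label{app:res}

All indices are at most $n$. The row sums of $S_n$ are at most $1$.

\medskip
(a) By conjugation, assume $\im z<0$, so that $v_j=\im G_{jj}>0$. Put
\[
 \alpha_j=\frac{|G_{jj}-w|}{\sqrt{v_j}},\qquad \varepsilon_i=X_i-Y_i=O_2(1/q).
\]
Take imaginary parts in \eqref{eq:schur} and in $-1/G_{ii}=-z_i+\sum_js_{ij}G_{jj}+\varepsilon_i$. This gives
\[
 \frac{v_i}{|G_{ii}|^2}\ge\max\Bigl(\eta,\ \eta-|\varepsilon_i|+\sum_js_{ij}v_j\Bigr).
\]
By \eqref{eq:self}, $\alpha_i=|w|\,|Y_i+\varepsilon_i|\,|G_{ii}|/\sqrt{v_i}$. In particular $\alpha_i\le\eta^{-1/2}|X_i|$ is square integrable. If $|\varepsilon_i|\le\eta$, the inequality $|Y_i|^2\le(\sum_js_{ij}v_j)(\sum_js_{ij}\alpha_j^2)$ gives
\[
 \alpha_i\le|w|\Bigl(\sum_js_{ij}\alpha_j^2\Bigr)^{1/2}+\eta^{-1/2}|\varepsilon_i| .
\]
If $|\varepsilon_i|>\eta$, then $|Y_i|\le2/\eta\lesssim|\varepsilon_i|$, and so $\alpha_i\lesssim|\varepsilon_i|$. Combining the two cases and taking $L^2$ norms, we get $(1-|w|)\max_i\|\alpha_i\|_{L^2}\lesssim1/q$. Since $v_i\le1/\eta$, this proves (a).

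\medskip
(b) By \eqref{eq:quad},
\begin{equation}\label{eq:xLx}
 x_i^T\Lambda x_i'=a_i+h_i^TG^{(i)}\Lambda G'^{(i)}h_i=a_i+\Tr\Lambda_iG^{(i)}\Lambda G'^{(i)}+O_2(\|\Lambda\|/q).
\end{equation}
The trace is $O_\infty(\|\Lambda\|)$, and removing the superscripts $(i)$ changes it by $O_\infty(\|\Lambda\|/N)$. Put $t_i=(G\Lambda G')_{ii}$, which equals $G_{ii}G_{ii}'\,x_i^T\Lambda x_i'$ by \eqref{eq:schur}. Then (a) gives
\[
 t_i=ww'\bigl(a_i+(S_nt)_i\bigr)+O_2(\|\Lambda\|/q).
\]
Apply $(I-ww'S_n)^{-1}$, whose absolute row sums are at most $(1-|ww'|)^{-1}\lesssim1$.

\medskip
(c) By \eqref{eq:schur}, (a), and \eqref{eq:xLx} with $z'=z$,
\[
 \Tr\Lambda G=\Tr\Lambda G^{(k)}+w\bigl(a_k+\Tr\Lambda_kG^{(k)}\Lambda G^{(k)}\bigr)+O_2(\|\Lambda\|/q).
\]
On the right side, only the error depends on row $k$. The Efron--Stein inequality with $\Lambda=\Lambda_i$ gives $\Var Y_i\lesssim1/(Nq^2)\lesssim q^{-4}$.

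For the mean, iterate the first identity of \eqref{eq:self} to get $G_{jj}-w=w^2X_j+w^2G_{jj}X_j^2$. By \eqref{eq:self} and (a), $|\E X_j-\E Y_j|\lesssim1/N$ and $\E|X_j|^2\lesssim q^{-2}$. Therefore
\[
 \Bigl|\E Y_i-w^2\sum_js_{ij}\E Y_j\Bigr|\lesssim q^{-2},
\]
so $(1-|w|^2)\max_i|\E Y_i|\lesssim q^{-2}$. Together with the variance bound, this proves (c). \qed

\end{document}
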